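\documentclass[12pt,oneside]{amsart}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title[A short proof of the TAP-Plefka variational principle]{A short proof of the TAP-Plefka variational principle for the spherical SK model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Belius and Kistler that the free energy of the $2$-spin spherical Sherrington-Kirkpatrick model, at any temperature and with a linear external field, is asymptotically the maximum of the TAP free energy under Plefka's condition. After a small perturbation of the Hamiltonian, the intermediate value theorem produces the maximizer, and a single Gaussian change of measure gives the upper and lower bounds together. The argument is deterministic and has an explicit error bound for finite $N$.
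\end{abstract}

\maketitle

\section{Introduction}

Thouless, Anderson and Palmer (TAP) \cite{TAP} proposed to compute the free energy of a mean field spin glass from a function of the magnetization vector, and Plefka \cite{Plefka} found a condition that the magnetization should satisfy for their expansion to converge. For the spherical Sherrington-Kirkpatrick (SK) model, Belius and Kistler \cite{BK} turned this proposal into a theorem: to leading order, the free energy is the maximum of the TAP free energy over the magnetizations that obey Plefka's condition. The purpose of this paper is to give a much shorter proof of their theorem.

We keep the normalization of \cite{BK}. Given independent standard Gaussians $J_{ij}$, $i,j\ge1$, the Hamiltonian is
\[
H_N(\sigma)=\sqrt N\sum_{i,j=1}^NJ_{ij}\sigma_i\sigma_j,\qquad\sigma\in\mathbb R^N.
\]
With $E$ the uniform probability measure on the unit sphere, the free energy at inverse temperature $\beta>0$ and external field $h_N\in\mathbb R^N$ is
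\[
F_N(\beta,h_N)=\frac1N\log E\left[e^{\beta H_N(\sigma)+Nh_N\cdot\sigma}\right].
\]
The TAP free energy \cite{TAP,CS} is the function
\[
H_{TAP}(m)=\beta H_N(m)+Nh_N\cdot m+\frac N2\log\left(1-|m|^2\right)+N\frac{\beta^2}2\left(1-|m|^2\right)^2,
\]
and Plefka's condition singles out the set
\[
\mathcal P=\left\{m\in\mathbb R^N:|m|<1,\ \beta\left(1-|m|^2\right)\le\tfrac1{\sqrt2}\right\}.
\]

\begin{thm}[{\cite[Theorem 1]{BK}}]\label{thm:main}
Let $\beta>0$ and $h\ge0$, and let $h_N\in\mathbb R^N$ satisfy $|h_N|=h$ for all $N$. Then
\[
\left|F_N(\beta,h_N)-\frac1N\sup_{m\in\mathcal P}H_{TAP}(m)\right|\to0
\]
almost surely, and in particular in probability.
\end{thm}

We deduce this from an inequality that involves no randomness. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of the $N\times N$ matrix $A$ with entries $(J_{ij}+J_{ji})/(2\sqrt N)$, so that $H_N(\sigma)=N\sigma\cdot A\sigma$. Let $\mu(dy)=\frac1\pi\sqrt{2-y^2}\,dy$ be the semicircle law on $[-\sqrt2,\sqrt2]$. For $t\in[0,1]$ define the quantile $\theta_t\in[-\sqrt2,\sqrt2]$ by $\mu([-\sqrt2,\theta_t])=t$, and set
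\[
\eta_N=\max_{1\le i\le N}\left|\lambda_i-\theta_{i/N}\right|.
\]

\begin{thm}\label{thm:finite}
For every $N\ge1$, every real matrix $(J_{ij})_{i,j\le N}$, every $\beta>0$ and every $h_N\in\mathbb R^N$,
\[
\left|F_N(\beta,h_N)-\frac1N\sup_{m\in\mathcal P}H_{TAP}(m)\right|\le2\beta\eta_N+20\left(1+\beta+|h_N|\right)N^{-1/3}.
\]
\end{thm}

For Gaussian couplings it is classical that $\eta_N\to0$ almost surely (see \eqref{eq:eta}), so Theorem \ref{thm:finite} implies Theorem \ref{thm:main}. It also shows that the convergence is uniform over bounded $\beta$ and $|h_N|$, so the field may depend on the couplings.

\subsection{Discussion}

\subsubsection{Plefka's condition}

The last two terms of $H_{TAP}(m)$ add up to $N\varphi(1-|m|^2)$, where
\begin{equation}\label{eq:phi}
\varphi(s)=\frac12\log s+\frac{\beta^2}2s^2.
\end{equation}
In terms of $s=1-|m|^2$, Plefka's condition is $s\le s_*$ with $s_*=1/(\sqrt2\beta)$. Since $\varphi''(s)=\beta^2-1/(2s^2)$, this is exactly the range in which $\varphi$ is concave. Concavity lets us compare all of $\mathcal P$ with one solution of the TAP equations by drawing a tangent line. The partition function then has to be analyzed around only that one magnetization.

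\subsubsection{The $2$-spin model}

Comparing a quadratic spherical model with a Gaussian one is an old idea. It goes back to Berlin and Kac \cite{BerlinKac} and, for the spin glass, to Kosterlitz, Thouless and Jones \cite{KTJ}; see also \cite{GT}. In physics, Parisi and Potters \cite{PP} used the solvability of the spherical model to obtain TAP free energies. Rigorous computations of the limit of $F_N$ by spectral methods can be found in \cite{BaikLee,Banerjee} and, with an external field, in \cite{LS} and \cite[Appendix D]{FW}.

The change of measure in Section \ref{sec:bounds} is a non-centered version of the one of Guionnet and Ma\"ida \cite[Lemma 2.1]{GM}. That lemma concerns zero field and a Lagrange multiplier that stays away from the spectrum.

\subsubsection{Previous work in the mathematical literature}

The proof in \cite{BK} has two halves. The lower bound restricts the partition function to slices of the sphere, and uses the zero field high temperature free energy together with eigenvalue interlacing. The upper bound uses an almost invariant subspace of dimension $\lfloor N^{3/4}\rfloor$, a coarse-graining of the spectrum, and the Hessian of a modified TAP free energy. This method was developed further in \cite{Belius,BFK}. A different TAP representation, for mixed spherical models, is due to Subag \cite{Subag}.

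Recently Belius, Briend and Fomichov \cite{BBF} gave a new proof of Theorem \ref{thm:main}. It combines a high temperature estimate, a partition of the sphere according to the mass in the top eigendirections, an auxiliary variational problem, and a second partition that handles the field. Their theorem also covers other limiting spectra and nonlinear fields, and both \cite{BK} and \cite{BBF} describe how different regions of the sphere contribute to the free energy. We do not address these further questions.

The argument closest in structure to ours is that of Liu and Yu \cite{LY} for Bayesian linear regression with a spherical prior. They too compare with a Gaussian model and dominate the TAP free energy by a concave quadratic. In their planted model the correct Lagrange multiplier is known in advance and lies at a fixed distance from the spectrum. In the SK model it has to be found, and at low temperature and zero field it sticks to the spectral edge. What we add is a choice of multiplier that treats all temperatures and fields at once.

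\subsection{A word on the proof}

Both quantities in Theorem \ref{thm:finite} are stable under uniformly small changes of the Hamiltonian. We use this to move the eigenvalues to the quantiles $\theta_{i/N}$, as in \cite[Section 4.1]{BK}, and to add a field of strength $\delta=N^{-1/3}$ along the top eigenvector. The second step is the familiar device of a symmetry breaking field. In the language of optimization, it removes the ``hard case'' of the trust region problem \cite{MS}.

After this perturbation the TAP equations reduce to one scalar equation, which has a root with $s<s_*$ by the intermediate value theorem. Completing the square around the resulting magnetization $m$ gives the identity \eqref{eq:square}, which we use twice. Dropping the square shows that $m$ maximizes the TAP free energy over $\mathcal P$ (Section \ref{sec:solution}). Exponentiating the square gives a Gaussian measure with mean $m$, whose normalizing constant supplies the entropy and Onsager terms \eqref{eq:phi}. By Chebyshev's inequality this measure has at least half of its mass near the unit sphere, and this bounds the free energy from both sides (Section \ref{sec:bounds}).

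No decomposition of the sphere, separate high temperature estimate or distinction between phases is needed. The only results we import are the semicircle law and the convergence of the extreme eigenvalues, which are recalled in Section \ref{sec:facts}.

\section{Notation and basic facts}\label{sec:facts}

Throughout we write
\[
\delta=N^{-1/3},\qquad K=1+\beta+|h_N|,\qquad z(s)=2\varphi'(s)=\frac1s+2\beta^2s.
\]
On $(0,s_*]$ the function $z(s)$ decreases strictly from $+\infty$ to $z(s_*)=2\sqrt2\beta$.

For Gaussian couplings, almost surely the empirical distribution of $\lambda_1,\dots,\lambda_N$ converges weakly to $\mu$, while $\lambda_1\to-\sqrt2$ and $\lambda_N\to\sqrt2$ \cite[Chapters 2 and 5]{BS}. It follows that
\begin{equation}\label{eq:eta}
\eta_N\to0\quad\text{almost surely.}
\end{equation}
Indeed, the distribution function $G$ of $\mu$ is continuous, so the empirical distribution functions converge to it uniformly, and $\max_i|G(\lambda_i)-i/N|\to0$. Now use that $t\mapsto\theta_t$ is uniformly continuous and that $\theta_{G(\lambda_i)}$ is the point of $[-\sqrt2,\sqrt2]$ nearest to $\lambda_i$. From here on $N$ and $(J_{ij})$ are fixed and arbitrary.

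If $f$ is monotone on $[-\sqrt2,\sqrt2]$, then $\int f\,d\mu=\int_0^1f(\theta_t)\,dt$ lies between its left and right Riemann sums, so
\begin{equation}\label{eq:riemann}
\left|\frac1N\sum_{i=1}^Nf(\theta_{i/N})-\int f\,d\mu\right|\le\frac{|f(\sqrt2)-f(-\sqrt2)|}N.
\end{equation}
We will apply this to two standard integrals.

\begin{lem}\label{lem:integrals}
For $0<s<s_*$,
\[
\int\frac{\mu(dy)}{z(s)-2\beta y}=s\qquad\text{and}\qquad\int\log\left(z(s)-2\beta y\right)\mu(dy)=\beta^2s^2-\log s.
\]
\end{lem}

\begin{proof}
Put $r=\sqrt2\beta s<1$ and $y=\sqrt2\cos t$. Then $s(z(s)-2\beta y)=1-2r\cos t+r^2$, and $\mu$ becomes $\frac1\pi(1-\cos2t)\,dt$ on $[0,\pi]$. Under this measure $\cos kt$ has mean $-\frac12$ for $k=2$ and mean $0$ for all other $k\ge1$. Hence the series
\begin{align*}
\frac1{1-2r\cos t+r^2}&=\frac1{1-r^2}\Big(1+2\sum_{k\ge1}r^k\cos kt\Big),\\
\log\left(1-2r\cos t+r^2\right)&=-2\sum_{k\ge1}\frac{r^k}k\cos kt
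\end{align*}
have means $1$ and $r^2/2=\beta^2s^2$, respectively.
\end{proof}

\section{Solution of the TAP-Plefka variational problem}\label{sec:solution}

Here we perturb the Hamiltonian and find an exact maximizer for the perturbed problem.

\subsection{Diagonalization}

Take coordinates in an orthonormal basis $e_1,\dots,e_N$ with $Ae_i=\lambda_ie_i$, choosing the sign of $e_N$ so that $h_N\cdot e_N\ge0$. Let $g=h_N+\delta e_N$. Its last coordinate satisfies $g_N\ge\delta$, and $|g|\le|h_N|+1$. Define
\[
u(x)=\beta\sum_{i=1}^N\theta_{i/N}x_i^2+g\cdot x,\qquad x\in\mathbb R^N,
\]
and the corresponding free energy and normalized TAP free energy
\[
\tilde F=\frac1N\log E\left[e^{Nu(\sigma)}\right],\qquad T(x)=u(x)+\varphi\left(1-|x|^2\right)\quad(|x|<1).
\]
On the closed unit ball $u(x)$ differs from $\frac\beta NH_N(x)+h_N\cdot x$ by at most $\beta\eta_N+\delta$. Therefore
\begin{equation}\label{eq:perturb}
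\left|F_N(\beta,h_N)-\tilde F\right|\le\beta\eta_N+\delta,\qquad
\left|\frac1N\sup_{\mathcal P}H_{TAP}-\sup_{\mathcal P}T\right|\le\beta\eta_N+\delta.
\end{equation}

\subsection{The maximizer}

The equations $p_im_i=g_i$ in the next statement are the TAP equations $\nabla T(m)=0$.

\begin{prop}\label{prop:max}
There are $s\in(0,s_*)$ and $m\in\mathcal P$ with $|m|^2=1-s$ such that the numbers $z=z(s)$ and $p_i=z-2\beta\theta_{i/N}$ satisfy
\begin{equation}\label{eq:tap}
p_im_i=g_i\ \text{ and }\ p_i\ge\delta\ \text{ for all }i,\qquad1\le z\le3K.
\end{equation}
For all $x\in\mathbb R^N$,
\begin{equation}\label{eq:square}
u(x)=u(m)+\frac z2\left(|x|^2-|m|^2\right)-\frac12\sum_{i=1}^Np_i(x_i-m_i)^2.
\end{equation}
Moreover $T(m)=\sup_{\mathcal P}T$.
\end{prop}

\begin{proof}
The function
\[
s\mapsto s+\sum_{i=1}^N\frac{g_i^2}{\left(z(s)-2\beta\theta_{i/N}\right)^2}
\]
is continuous on $(0,s_*)$ and tends to $0$ as $s\downarrow0$. It tends to $+\infty$ as $s\uparrow s_*$, because $g_N\ne0$ and $z(s_*)=2\sqrt2\beta=2\beta\theta_1$. Pick $s$ where it equals $1$, and put $m_i=g_i/p_i$. Then $|m|^2=1-s$, so $s\le1$ and $m\in\mathcal P$. Since $0<m_N\le1$, we have $p_i\ge p_N=g_N/m_N\ge\delta$. Also $z\ge1/s\ge1$, and
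\[
z=zs+z|m|^2=\left(1+2\beta^2s^2\right)+\Big(g\cdot m+2\beta\sum_i\theta_{i/N}m_i^2\Big)\le2+|g|+2\sqrt2\beta\le3K.
\]
This proves \eqref{eq:tap}. Completing the square in
\[
u(x)-\frac z2|x|^2=\sum_ip_i\left(m_ix_i-\tfrac12x_i^2\right)
\]
gives \eqref{eq:square}.

Finally let $x\in\mathcal P$, so that $t=1-|x|^2\in(0,s_*]$. By \eqref{eq:square} and by the concavity of $\varphi$ on $(0,s_*]$, respectively,
\[
u(x)\le u(m)+\frac z2(s-t)\qquad\text{and}\qquad\varphi(t)\le\varphi(s)+\frac z2(t-s).
\]
The sum of these inequalities is $T(x)\le T(m)$.
\end{proof}

\section{Upper and lower bound}\label{sec:bounds}

Fix $s$, $m$, $z$ and $p_i$ as in Proposition \ref{prop:max}. It remains to compare the free energy with $T(m)$.

\begin{prop}\label{prop:bounds}
We have $|\tilde F-T(m)|\le18K\delta$.
\end{prop}

The proof uses two Gaussian measures on $\mathbb R^N$, each with independent coordinates. Under $\nu$ the coordinate $x_i$ has mean $0$ and variance $1/N$. Under $\gamma$ it has mean $m_i$ and variance $v_i=1/(Np_i)$. Both give substantial mass to the shell
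\[
S=\left\{x\ne0:\left||x|^2-1\right|\le5\delta\right\}.
\]

\begin{lem}\label{lem:shell}
We have $\nu(S)\ge\frac12$ and $\gamma(S)\ge\frac12$.
\end{lem}

\begin{proof}
On $[-\sqrt2,\sqrt2]$ the function $y\mapsto1/(z-2\beta y)$ is increasing, positive, and at most $1/p_N\le1/\delta$. Since $1/(N\delta)=\delta^2$, we get $v_i\le\delta^2$, and \eqref{eq:riemann} and Lemma \ref{lem:integrals} give $|\sum_iv_i-s|\le\delta^2$. Thus the mean $a=|m|^2+\sum_iv_i$ of $|x|^2$ under $\gamma$ satisfies $|a-1|\le\delta^2$. The variance of $|x|^2$ is
\[
\sum_i\left(4m_i^2v_i+2v_i^2\right)\le4\delta^2a\le8\delta^2.
\]
Hence $\int(|x|^2-1)^2\,d\gamma\le9\delta^2$. Also $\int(|x|^2-1)^2\,d\nu=2/N\le9\delta^2$. By Chebyshev's inequality the complement of $S$ has mass at most $9/25$ under either measure.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bounds}]
The density of $\gamma$ with respect to $\nu$ is given by
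\[
\frac1N\log\frac{d\gamma}{d\nu}(x)=\frac1{2N}\sum_i\log p_i+\frac{|x|^2}2-\frac12\sum_ip_i(x_i-m_i)^2.
\]
Subtracting this from \eqref{eq:square} and using $z(1-|m|^2)=1+2\beta^2s^2$, we obtain the exact identity
\begin{equation}\label{eq:identity}
u(x)-\frac1N\log\frac{d\gamma}{d\nu}(x)=T(m)+\frac R2+\frac{z-1}2\left(|x|^2-1\right),
\end{equation}
where $R=\beta^2s^2-\log s-\frac1N\sum_i\log p_i$. By Lemma \ref{lem:integrals} and \eqref{eq:riemann} with $f(y)=\log(z-2\beta y)$,
\[
|R|\le\frac1N\log\Big(1+\frac{4\sqrt2\beta}{p_N}\Big)\le\frac{4\sqrt2\beta}{N\delta}\le6\beta\delta.
\]
Next, since $||x|-1|\le||x|^2-1|$, every $x\ne0$ satisfies
\[
\left|u(x)-u(x/|x|)\right|\le\left(\sqrt2\beta+|g|\right)\left||x|^2-1\right|\le\frac32K\left||x|^2-1\right|.
\]
Inserting these bounds and $0\le z-1\le3K$ into \eqref{eq:identity}, we find with $\varepsilon=15K\delta+3\beta\delta$ that
\[
e^{N(T(m)-\varepsilon)}\frac{d\gamma}{d\nu}(x)\le e^{Nu(x/|x|)}\le e^{N(T(m)+\varepsilon)}\frac{d\gamma}{d\nu}(x)\qquad\text{for }x\in S.
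\]
Under $\nu$ the direction $x/|x|$ has law $E$ and is independent of $|x|$. Integrating over $S$ against $\nu$ therefore gives
\[
e^{N(T(m)-\varepsilon)}\gamma(S)\le e^{N\tilde F}\nu(S)\le e^{N(T(m)+\varepsilon)}\gamma(S).
\]
By Lemma \ref{lem:shell}, $|\tilde F-T(m)|\le\varepsilon+\frac{\log2}N\le18K\delta$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:finite}]
Propositions \ref{prop:max} and \ref{prop:bounds} give $|\tilde F-\sup_{\mathcal P}T|\le18K\delta$. Adding the two errors in \eqref{eq:perturb} yields the bound $2\beta\eta_N+20K\delta$ of Theorem \ref{thm:finite}. Theorem \ref{thm:main} now follows from \eqref{eq:eta}.
\end{proof}

\end{document}
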